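# FIRST-VISIT ABSTRACTION IS DOUBLY ROBUST: SECOND-ORDER ACCURACY FOR TREE SEARCH UNDER MODEL AMBIGUITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust-Power-HOOT groups continuous states into cells. Its analysis fixes one representative per cell in advance, while its implementation keeps the first state that arrives. We ask whether this shortcut can be more accurate than every choice made in advance, and show that it can. For any partition and any adaptive search, the first-visit error is bounded by a sampling term plus the *product* of two defects: how much the value varies inside a cell, and how much the position inside the cell depends on the preceding state and action. The bound covers nominal backups, deterministic penalty envelopes, and both closed-form and exact $\chi^2$ backups. Under smooth noise in dimension $d\ge3$, a grid of $N$ cells therefore gives error $O(N^{-2/d})$. Representatives chosen in advance, even at random, have worst-case error $\Omega(N^{-1/d})$. The rate $N^{-2/d}$ is optimal for model-independent partitions, even when an oracle picks the representatives. For exact or plug-in total-variation and Wasserstein backups, no such improvement occurs.

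## 1 INTRODUCTION

A tree search in a continuous stochastic MDP almost never samples the same state twice. Robust-Power-HOOT (Anonymous, 2027), called RPH below, therefore partitions the states at each depth and simulates from one representative per cell. For fixed representatives, its Proposition 1 bounds the resulting error by a multiple of the cell diameter. Its experiments instead freeze the first state to reach each cell, and the difference is listed as an unquantified limitation.

This paper asks whether the difference is an advantage: **is the first visitor a better representative than any point chosen beforehand?**

There are three reasons to doubt it. First, the representative is drawn **off-policy**: one exploratory action creates it, and every other action reuses it. Second, representatives are **dependent**, since the search picks that action after seeing the values of earlier ones. Third, robust backups are **nonlinear**, so a standard-deviation penalty might mistake the randomness of representatives for risk.

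**Our approach.** When a sample opens a cell, we reveal the cell first and the position inside it second. The position follows a conditional law of the true dynamics, whatever the search did earlier. We compare these conditional laws in Hellinger distance and control the remainder with martingales. Up to a logarithm, the one-step error is

$$
\Big(\sum_c P(c)\,\omega_c^2\,\delta_c^2\Big)^{1/2}+\max_c\,\omega_c\sqrt{P(c)} .
$$

Here $\omega_c$ is the oscillation of the value on cell $c$, and $\delta_c$ is the diameter of its family of conditional laws. The product $\omega_c\delta_c$ is double robustness in the statistical sense: a light cell is harmless if either factor is small.

**Scope of the guarantee.** We bound the abstraction error for a given backup. The gaps due to the finite horizon and to replacing exact penalties by closed forms are separate, and are bounded in RPH.

**Contributions.**

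- **Double robustness.** We prove the product bound for every partition and search, simultaneously over all states, actions and times (Theorem 1).
- **Second-order accuracy.** Under smooth noise, cells of side $\varepsilon$ give error $O(\varepsilon^2)$ when $d\ge3$. The bound extends to the limiting output of the RPH algorithm and to a finite-budget planner (Corollary 1, Theorems 2 and 3).
- **Optimality.** Preassigned representatives are only first-order accurate, and no representatives do better than second order (Theorem 4).
- **Limits of the effect.** The gain is lost for TV and $W_1$ backups, and when fixed cells are replaced by nearest-neighbor merging (Theorem 5, Proposition 2).

## 2 RELATED WORK

**Aggregation and discretization.** Classical aggregation bounds are linear in the within-cell oscillation of the value (Tsitsiklis & Van Roy, 1996; see Li & Bertsekas, 2025, for a recent extension). Van Roy (2006) showed that weighting states by an invariant distribution improves the dependence of the loss on the discount. For Lipschitz MDPs, Saldi et al. (2017) obtain the rate $N^{-1/d}$ and prove it order-optimal in their setting. Hostetler et al. (2014) and Sokota et al. (2021) study abstraction inside tree search. We know of no earlier second-order guarantee for representatives produced by the search itself.

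**Random grids.** Rust (1997) and Dufour & Prieto-Rumeau (2015) sample grid points independently and weight them using known transition densities. Our planner has only a simulator and uses no density weights. Our sampling term has the classical order $N^{-1/2-1/d}$ of stratified quadrature (Haber, 1966). Retaining sampled states within bins is also the idea of weighted-ensemble simulation of a fixed chain (Huber & Kim, 1996). Stationary quantizers are second-order accurate for one known law and smooth integrands (Pagès, 1998). Here the values are only Lipschitz, and one set of points serves a continuum of unknown laws.

**Backward abstractions and product errors.** The condition $\delta_c=0$ says that the cell label is a sufficient statistic for the preceding state and action. It is essentially the backward kinematic inseparability of Misra et al. (2020), and related abstractions appear in Hao et al. (2024). Errors of product form are familiar from doubly robust policy evaluation (Kallus & Uehara, 2022), where both a value function and a density ratio are estimated. We show that the first-visit rule has this structure without estimating a ratio, and keeps it under maximization and $\chi^2$ robustification.

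## 3 PROBLEM AND FIRST-VISIT TARGET

### 3.1 Models and backups

Let $S$ be a Borel space and $A$ a compact metric space. A pair $z=(s,a)$ has nominal successor law $P_z$ and reward $r(z)\in[0,1]$, with any reward-side penalty already included. Put $M=1/(1-\gamma)$. We write $\|W\|_P$ for the $L^2(P)$ norm and $d_{\mathsf H}(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$. We assume that $r$ and $P_z$ are measurable in $s$ and continuous in $a$, the latter in $d_{\mathsf H}$.

For $Z:S\to[0,M]$, a backup $\mathcal B(P;Z)$ is one of

$$
[\mathbb E_PZ-c]_+,\qquad
[\mathbb E_PZ-\sqrt\rho\,\sigma_P(Z)]_+,\qquad
\inf_{\chi^2(P'\|P)\le\rho}\mathbb E_{P'}Z. \tag{3.1}
$$

The first covers the nominal backup ($c=0$) and the constant envelopes of RPH for all three divergences. The others are the closed-form and exact $\chi^2$ backups, with $\rho>0$.

Each backup is $\Lambda$-Lipschitz in $Z$ for the sup norm, where $\Lambda=1+\sqrt\rho$ for the second and $\Lambda=1$ otherwise. Set

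$$
K=\sqrt{5(1+\rho)},\qquad \Gamma_H=\sum_{h=0}^{H-1}(\gamma\Lambda)^h .
$$

Given $V_H:S\to[0,M]$, the values without abstraction are

$$
Q_h(z)=r(z)+\gamma\mathcal B(P_z;V_{h+1}),\qquad V_h(s)=\max_aQ_h(s,a).
$$

### 3.2 Searches and their targets

Fix finite measurable partitions $\mathcal C_1,\dots,\mathcal C_H$ of $S$.

**Definition 1 (First-visit search).** At step $j$, a search chooses a depth $h_j$ and a pair $z_j$ as functions of its history $\mathcal F_{j-1}$, which includes its internal randomness. It receives $X_j\sim P_{z_j}$. If the cell of $\mathcal C_{h_j}$ containing $X_j$ has no representative, the cell is *opened* and $X_j$ becomes its permanent representative.

After $n$ steps, let $\phi_h^n$ map each open cell of $\mathcal C_h$ to its representative and fix all other states. The target at that time is defined by $V_H^n=V_H$ and

$$
Q_h^n(z)=r(z)+\gamma\mathcal B(P_z;V^n_{h+1}\circ\phi^n_{h+1}),\qquad V_h^n(s)=\max_aQ^n_h(s,a). \tag{3.2}
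$$

The maps change finitely often, so $n=\infty$ is allowed. Once all reachable cells are open, (3.2) is the projected recursion of RPH with first-visit representatives.

## 4 THE TWO DEFECTS OF A CELL

Write $P_z^c=P_z(\cdot\mid c)$.

**Definition 2 (Forward and backward defects).** For $c\in\mathcal C_h$, let

$$
\omega_c=\sup_cV_h-\inf_cV_h,\qquad \delta_c=\sup_{z,z'}d_{\mathsf H}(P_z^c,P_{z'}^c).
$$

The second supremum runs over pairs that give $c$ positive mass, and is zero if there are none. Define

$$
D_h=\sup_z\Big(\sum_{c\in\mathcal C_h}P_z(c)\,\omega_c^2\delta_c^2\Big)^{1/2},\qquad
\kappa_h=\sup_z\max_{c\in\mathcal C_h}\omega_c\sqrt{P_z(c)}.
$$

Two lemmas connect these quantities to the backups. Let $\mathcal G$ consist of the functions $y\mapsto|y-\tau|$ and $y\mapsto(\tau-y)_+$ for $\tau\in[0,M]$.

**Lemma 1 (Backups are controlled by quadratic means).** If $Z$ and $Z'$ take values in $[0,M]$, then

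$$
|\mathcal B(P;Z)-\mathcal B(P';Z')|\le K\sup_{g\in\mathcal G}\big|\|g(Z)\|_P-\|g(Z')\|_{P'}\big|.
$$

**Lemma 2 (Product inequality).** If $0\le a\le W\le a+\omega$ for constants $a$ and $\omega$, then

$$
\big|\|W\|_P-\|W\|_{P'}\big|\le2\omega\,d_{\mathsf H}(P,P').
$$

Consequently, if $Z$ takes values in an interval of length $w$,

$$
|\mathcal B(P;Z)-\mathcal B(P';Z)|\le2Kw\,d_{\mathsf H}(P,P'). \tag{4.1}
$$

Lemma 2 compares the norms themselves rather than their squares. This is why we need no lower bound on variances.

## 5 THEORETICAL ANALYSIS

**Proof roadmap.** We first control quadratic means of the true, nonrandom function $V_h$ at the random representatives. Lemma 1 converts this into a one-step Bellman error, which we propagate backward. Appendices A–C contain the proofs.

For $\xi\in(0,1]$, let $\mathcal N(\xi)$ be the least size of a $\xi$-net of $\{P_z\}$ in $d_{\mathsf H}$, chosen within that family. For $\eta\in(0,1)$, put

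$$
u=\log\frac{16H\mathcal N(\xi)}{\xi\eta},\qquad e_h=6D_h+7\kappa_h\sqrt u+6M\xi .
$$

**Proposition 1 (One-step error).** For every first-visit search, with probability at least $1-\eta$,

$$
\big|\|g(V_h\circ\phi_h^n)\|_{P_z}-\|g(V_h)\|_{P_z}\big|\le e_h
$$

simultaneously for all $h$, $z$, $g\in\mathcal G$ and $n\le\infty$.

**Theorem 1 (Double robustness).** On the same event,

$$
\sup_{n\le\infty}\|Q_0^n-Q_0\|_\infty\le K\sum_{h=1}^H\gamma^h\Lambda^{h-1}e_h .
$$

The theorem uses no metric on $S$. To obtain rates, we specialize.

**Assumption 1 (Smooth noise).** $S=[0,1]^d$ and $A=[0,1]^m$ carry the sup norm. For some $L\ge2$:

1. $r$ and $V_H$ are $L$-Lipschitz, and $d_{\mathsf H}(P_z,P_{z'})\le L\|z-z'\|$.
2. $P_z(dx)=p_z(x)\,\nu(dx)$ for some finite measure $\nu$, and each $\log p_z$ is $L$-Lipschitz.
3. $P_z(E)\le L\operatorname{vol}(E)$ for all Borel sets $E$.

The measure $\nu$ is unknown and may be irregular. One example is a Lipschitz drift plus Gaussian noise, conditioned to land in an arbitrary fixed set of positive volume. Below, $C$ and $c$ denote positive constants depending only on $L,d,m,\gamma,\rho$.

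**Corollary 1 (Second-order accuracy).** Under Assumption 1, use the grid of $N=\varepsilon^{-d}$ cubes at every depth. For every first-visit search, with probability at least $1-\eta$,

$$
\sup_{n\le\infty}\|Q_0^n-Q_0\|_\infty\le C\,\Gamma_H\,\mathcal E,\qquad
\mathcal E:=\varepsilon^2+\varepsilon^{1+d/2}\sqrt{\log\frac{2H}{\varepsilon\eta}} .
$$

For $d\ge3$ and fixed $H,\eta$, this is $O(N^{-2/d})$.

The backward defect can also give convergence when the forward defect does not shrink.

**Corollary 2 (Cells need not shrink).** Let $S$ be arbitrary and $T:S\to[0,1]^k$ measurable. Suppose $P_z(dx)=p_z(T(x))\nu(dx)$ with $\log p_z$ $L$-Lipschitz. Take as cells the preimages of the $\varepsilon$-grid, and suppose $P_z(c)\le L\varepsilon^k$. Then Theorem 1 holds with $\xi=\varepsilon$ and

$$
e_h\le M\big((12L+6)\,\varepsilon+7\sqrt{L\varepsilon^ku}\big).
$$

Here the rewards may depend arbitrarily on the coordinates that $T$ discards.

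We next pass from targets to computed values.

**Theorem 2 (The RPH algorithm).** In the setting of Corollary 1, run Algorithm 1 of RPH in first-visit mode, with its local routine (Algorithms C.1–C.3) and leaf rollouts from the representatives. Use constant envelopes or plug-in $\chi^2$ penalties. Fix a HOO cutoff whose bottom cells have diameter at most $\Delta$. Then the root estimate converges almost surely. With probability at least $1-\eta$, its limit is within $C\Gamma_H(\mathcal E+\Delta)$ of $V_0(s_0)$.

Child statistics may be shared between parents, and Assumptions 4 and 5 of RPH are not needed.

**Theorem 3 (Finite budget).** In the setting of Corollary 1, suppose $r$ and $V_H$ can be evaluated at representatives. Proceeding from $s_0$ depth by depth, sample every action of a $\Delta$-net $t$ times at every open node. Then run backward induction with the empirical successor laws.

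Let $n$ be a deterministic bound on the number of calls. With probability at least $1-2\eta$, every computed root action value has error at most

$$
C\,\Gamma_H\Big(\mathcal E+\Delta+\sqrt{\log(2n/\eta)/t}\Big).
$$

For $d\ge3$, error $O(\Gamma_H\Delta)$ thus takes $O(\Delta^{-d/2})$ cells per depth and $\widetilde O(H\Delta^{-(d/2+m+2)})$ calls. By the next section, preassigned representatives require $\Omega(\Delta^{-d})$ cells.

## 6 LOWER BOUNDS

All lower bounds hold already for $H=1$ and $r=0$. An abstraction $\phi$ consists of at most $N$ cells and one point for each. Its error is

$$
\operatorname{err}(\phi)=\gamma\sup_a\big|\mathcal B(P_{s_0,a};V_1\circ\phi)-\mathcal B(P_{s_0,a};V_1)\big|.
$$

"Worst case" refers to the models of Assumption 1, and $N$ is sufficiently large. The proofs are in Appendix D.

**Theorem 4 (Separation and optimality).** Consider the nominal backup or either $\chi^2$ backup. Let the partition be arbitrary and possibly random, but independent of the model.

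(a) If the representatives are chosen without access to the transition law, the worst-case expected error is at least $cN^{-1/d}$. This holds even if they are randomized and depend on $V_1$.

(b) However the representatives are chosen, the worst-case expected error is at least $cN^{-2/d}$.

**Theorem 5 (Dependence on the ambiguity set).** Let a rule observe $V_1$ only at its representatives, possibly adaptively, as the first-visit rule does. Its worst-case expected error is at least:

(a) $cN^{-1/d}$ for exact TV, exact $W_1$, and the span penalty $\rho\operatorname{osc}$;

(b) $c$ for the penalty $\rho\operatorname{Lip}$, when the abstract seminorm is computed on the representatives;

(c) $cN^{-1/2-1/d}$ for either $\chi^2$ backup.

By Theorems 4(b) and 5(c), Corollary 1 is sharp for $\chi^2$ in every dimension, up to $\sqrt{\log N}$ when $d\le2$. Theorem 5(b) quantifies the warning in RPH about empirical seminorms.

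RPH also mentions online covering as an implementation. That rule stores a sample if it is farther than $\varepsilon$ from every stored state, and maps each state to the nearest stored one. It also keeps first visitors, but its cells depend on them.

**Proposition 2 (Online covering is first-order).** For $L$ large enough in terms of $d$, and for arbitrarily small $\varepsilon$, there is a model satisfying Assumption 1 in which the limiting covering map has nominal error at least $\gamma\varepsilon/10$ almost surely.

## 7 DISCUSSION AND LIMITATIONS

Under smooth noise and $\chi^2$ ambiguity, the implementation of RPH has a better worst-case order than the idealization it analyzes. The reason is that a first visitor samples the unknown distribution inside its cell.

The second-order gain needs cells that are small relative to the noise. We do not claim that the RPH experiments are in this regime. Theorem 4(a) uses an irregular base measure; when that measure is known, one can draw representatives from it directly. For the closed-form $\chi^2$ backup, our factor $\Gamma_H$ grows exponentially if $\gamma(1+\sqrt\rho)>1$. For the other backups it is at most $1/(1-\gamma)$. Theorem 2 gives no rate in the number of simulations, and the call count in Theorem 3 is not claimed to be minimax optimal.

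## A STABILITY OF THE BACKUPS

*Proof of Lemma 1.* Let $e$ be the supremum in the statement. We have

$$
\mathbb EZ=\frac{\|Z\|^2+M^2-\|M-Z\|^2}{2M},\qquad \sigma(Z)=\min_{\tau\in[0,M]}\|Z-\tau\|.
$$

All these norms are at most $M$, so their squares change by at most $2Me$. Hence the two means differ by at most $2e$, and the two standard deviations by at most $e$. Since $2+\sqrt\rho\le K$, this settles the first two backups.

For the third, we use the dual formula of Duchi & Namkoong (2021, Lemma 1), written for the Pearson radius:

$$
\inf_{\chi^2(P'\|P)\le\rho}\mathbb E_{P'}Z=\sup_{\tau\in\mathbb R}\Big\{\tau-\sqrt{1+\rho}\,\|(\tau-Z)_+\|_P\Big\}. \tag{A.1}
$$

The norm vanishes for $\tau<0$ and changes by at most $e$ for $\tau\in[0,M]$. For $\tau>M$ it equals $((\tau-\mathbb EZ)^2+\sigma(Z)^2)^{1/2}$, which changes by at most $\sqrt5\,e$. □

*Proof of Lemma 2.* Let $p,p'$ be densities with respect to a common measure. Since $0\le W^2-a^2\le2\omega W$, Cauchy–Schwarz gives

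$$
\big|\|W\|_P^2-\|W\|_{P'}^2\big|
=\Big|\int(W^2-a^2)(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})\Big|
\le2\omega\,d_{\mathsf H}(P,P')\big(\|W\|_P+\|W\|_{P'}\big).
$$

Divide by the last factor; if it is zero, there is nothing to prove.

The proof of Lemma 1 applies to the backups before taking positive parts, and these commute with adding constants. To obtain (4.1), shift $Z$ into $[0,w]$ and apply both lemmas with $w$ in place of $M$. □

## B CONCENTRATION OF FIRST-VISIT REPRESENTATIVES

We use two standard maximal inequalities for a martingale $(Y_n)$ with $Y_0=0$. For fixed $v,u>0$, each holds with probability at least $1-2e^{-u}$.

- **Azuma–Hoeffding.** If the increments lie in predictable intervals of lengths $l_j$, then $|Y_n|\le\sqrt{uv/2}$ for all $n$ with $\sum_{j\le n}l_j^2\le v$.
- **Freedman (1975).** If the increments are bounded in absolute value by $R$, then $|Y_n|\le\sqrt{2uv}+\frac23Ru$ for all $n$ at which the predictable quadratic variation is at most $v$.

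**Lemma 3 (Adapted quadratic means).** Let $W_j$ be adapted to a filtration $(\mathcal H_j)$. Let $w_j,a_j,o_j\ge0$ be bounded and predictable, with $a_j\le W_j\le a_j+o_j$ and $w_jo_j^2\le\kappa^2$. Fix $x,b\ge0$ and $u>0$. With probability at least $1-4e^{-u}$, the following holds for all $n$ and all $y\ge0$. If

$$
\tilde x=\Big(y+\sum_{j\le n}w_j\mathbb E[W_j^2\mid\mathcal H_{j-1}]\Big)^{1/2},\qquad
\hat x=\Big(y+\sum_{j\le n}w_jW_j^2\Big)^{1/2},
$$

then $|\tilde x-x|\le b$ implies $|\hat x-x|\le3b+7\kappa\sqrt u$.

*Proof.* Put $U_j=W_j-a_j$ and $k=\kappa\sqrt u$, and write $\mathbb E_j$ for expectation given $\mathcal H_{j-1}$. Then

$$
\hat x^2-\tilde x^2=\sum_{j\le n}2w_ja_j(U_j-\mathbb E_jU_j)+\sum_{j\le n}w_j(U_j^2-\mathbb E_jU_j^2).
$$

Neither martingale involves $y$. If $\tilde x\le x+b$, then both $\sum w_ja_j^2$ and $\sum w_j\mathbb E_jU_j^2$ are at most $(x+b)^2$.

The increments of the first martingale lie in intervals of lengths $2w_ja_jo_j$, whose squares then sum to at most $4\kappa^2(x+b)^2$. The second has increments bounded by $\kappa^2$ and quadratic variation at most $\kappa^2\sum w_j\mathbb E_jU_j^2\le\kappa^2(x+b)^2$. The two inequalities give

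$$
|\hat x^2-\tilde x^2|\le3k(x+b)+k^2 .
$$

It follows that $\hat x\le x+b+\frac32k$.

The lower bound is trivial if $x\le3b+7k$. Otherwise $\tilde x\ge x-b\ge\max\{(x+b)/2,\,k\}$, and therefore $|\hat x-\tilde x|\le|\hat x^2-\tilde x^2|/\tilde x\le7k$. □

*Proof of Proposition 1.* Fix $h$, $z$ and $g$, and put $W=g\circ V_h$. This function is nonrandom, takes values in $[0,M]$, and oscillates by at most $\omega_c$ on $c$. Write $p_c=P_z(c)$ and $x_c=\|W\|_{P_z^c}$, omitting cells with $p_c=0$. Then $x:=\|W\|_{P_z}$ satisfies $x^2=\sum_cp_cx_c^2$.

*Filtration.* Let $c_j$ be the cell of $X_j$, and set $\mathcal H_{j-1}=\mathcal F_{j-1}\vee\sigma(c_j)$. Given $\mathcal H_{j-1}$, we know whether step $j$ opens a cell, and $X_j$ has law $P_{z_j}^{c_j}$.

If step $j$ opens a cell at depth $h$, set

$$
w_j=p_{c_j},\qquad W_j=W(X_j),\qquad a_j=\inf_{c_j}W,\qquad o_j=\omega_{c_j}.
$$

Otherwise set all four to zero. Lemma 3 applies with $\kappa=\kappa_h$.

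*Bias.* At time $n$, take $y=\sum p_cx_c^2$ over the unopened cells. Then $\hat x=\|W\circ\phi_h^n\|_{P_z}$. Moreover $\tilde x^2=\sum_cp_c\tilde x_c^2$, where $\tilde x_c=x_c$ for an unopened cell and $\tilde x_c=\|W\|_{P^c_{z_j}}$ for a cell opened at step $j$.

Lemma 2 gives $|\tilde x_c-x_c|\le2\omega_c\delta_c$. By the triangle inequality in $\ell^2(p)$, we have $|\tilde x-x|\le2D_h$ almost surely. Lemma 3 now yields, with probability at least $1-4e^{-u}$,

$$
\sup_n\big|\|W\circ\phi_h^n\|_{P_z}-\|W\|_{P_z}\big|\le6D_h+7\kappa_h\sqrt u .
$$

*Uniformity.* Take a union bound over the $H$ depths, the $\mathcal N(\xi)$ laws of a net, and the at most $4/\xi$ functions in $\mathcal G$ whose threshold is a multiple of $M\xi$. The total failure probability is at most $\eta$.

Replacing an arbitrary $P_z$ by a net point changes each of the two norms by at most $2M\xi$, by Lemma 2. Rounding the threshold changes each by at most $M\xi$. Both estimates hold for every map $\phi_h^n$, and together they add $6M\xi$. □

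## C BACKWARD INDUCTION AND CONSEQUENCES

*Proof of Theorem 1.* Add and subtract $\gamma\mathcal B(P_z;V_{h+1}\circ\phi^n_{h+1})$. Lemma 1 and Proposition 1 give

$$
\|Q_h^n-Q_h\|_\infty\le\gamma\Lambda\|V_{h+1}^n-V_{h+1}\|_\infty+\gamma Ke_{h+1}. \tag{C.1}
$$

Maximization over actions is nonexpansive, and $V_H^n=V_H$. Iterating (C.1) proves the claim. □

*Proof of Corollaries 1 and 2.* In both settings, the logarithm of $dP_z^c/dP_{z'}^c$ oscillates by at most $2L\varepsilon$ on $c$. The ratio has mean one, so it lies in $[e^{-2L\varepsilon},e^{2L\varepsilon}]$. Hence

$$
\delta_c\le\min\{e^{L\varepsilon}-1,\sqrt2\}\le2L\varepsilon .
$$

Together with $\omega_c\le M$, this proves Corollary 2.

Under Assumption 1, (4.1) shows that every $Q_h$, and hence every $V_h$, is $L'$-Lipschitz with $L'=L(1+2KM)$. Thus

$$
D_h\le2LL'\varepsilon^2,\qquad \kappa_h\le L'\sqrt L\,\varepsilon^{1+d/2},\qquad \mathcal N(\xi)\le(1+L/\xi)^{d+m}.
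$$

Taking $\xi=\varepsilon^2$ gives $e_h\le C\mathcal E$. □

*Proof of Theorem 2.* Consider a node visited infinitely often. At its $t$-th visit, a record with count $T$ has bonus $c_1t^{q_1}T^{-q_2}$, where $0<q_1<q_2$. The other terms of its index are bounded and nonnegative.

*Action selection.* HOO follows a path that maximizes the smallest index along it. Records above the cutoff are pulled only once. For large $t$, every index with count one exceeds every index with count at least two. So after finitely many visits, the HOO tree is complete and every bottom record has count at least two.

From then on, HOO picks the bottom record of largest index. Each is picked infinitely often, because a record with bounded count would eventually dominate all records with diverging counts.

*Convergence.* We show by backward induction that the estimate converges at every node visited infinitely often. At depth $H$, this is the strong law of large numbers.

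At a smaller depth, the successive samples of an edge are i.i.d., so its reward term and successor histogram converge. Every successor cell of positive probability is visited infinitely often, so its estimate converges by induction. Hence each bottom edge estimate converges to

$$
r(z)+\gamma\mathcal B(P_z;V^\dagger_{h+1}\circ\phi_{h+1}^\infty),
$$

where $V^\dagger$ denotes the limiting node values.

For large $t$, a record with a nonmaximal limit is picked only when its bonus exceeds a positive constant. Its count is therefore $O(t^{q_1/q_2})=o(t)$. The power mean thus converges to the largest edge limit.

*Error.* The bottom actions form a $\Delta$-net. On the event of Proposition 1, the argument for (C.1) shows that the largest limiting error $E_h$ at depth $h$ satisfies

$$
E_h\le L'\Delta+\gamma\Lambda E_{h+1}+\gamma Ke_{h+1},\qquad E_H=0. \tag{C.2}
$$

Iterating proves the claim. □

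*Proof of Theorem 3.* Fix $g\in\mathcal G$ and an edge $(h,z)$. Condition on the history before its first sample, and put $W=g\circ V_h$. For its samples, let $W_j=W(\phi_h^{j-1}(X_j))$. This equals the value of $W$ at the final representative of $X_j$, since a sample that opens a cell represents it. Also

$$
\mathbb E[W_j^2\mid\mathcal F_{j-1}]=\|W\circ\phi_h^{j-1}\|_{P_z}^2 .
$$

Apply Lemma 3 with $w_j=1/t$ on these samples and zero otherwise, and with $a_j=0$, $o_j=M$, $y=0$, $x=\|W\|_{P_z}$ and $b=e_h$. Its hypothesis $|\tilde x-x|\le b$ holds after the last sample on the event of Proposition 1, because that event covers all times.

Take a union bound over at most $n$ edges and the at most $4n$ functions whose threshold is a multiple of $M/n$. With probability at least $1-2\eta$, all empirical norms at all edges are within

$$
e_h'=3e_h+7M\sqrt{\log(16n^2/\eta)/t}+2M/n
$$

of the true ones. By Lemma 1, (C.2) holds for the computed values with $e'_{h+1}$ in place of $e_{h+1}$. The same bound applies to the computed action values. □

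## D PROOFS OF THE LOWER BOUNDS

*Proof of Theorem 4.* Split the unit cube into two boxes at $x_1=1/2$. Let $f$ be the distance to the boundary of the box containing $x$, with a plus sign on one box and a minus sign on the other. Then $f$ is 1-Lipschitz. Under Lebesgue measure, its law $\mu_0$ is symmetric and atomless, with support $[-\frac14,\frac14]$.

Tile $S$ with cubes $J_i$ of side $\ell$, and draw independent uniform signs $\theta_i$. On $J_i$, let $f_\theta$ be $\theta_i$ times $f$ composed with the rescaling of $J_i$ onto the unit cube. Set

$$
V_1=M/2+\ell f_\theta,\qquad P^\lambda(dx)=(1+\lambda f_\theta(x))\,dx,\quad|\lambda|\le1 .
$$

The function $V_1$ is 1-Lipschitz. Under $P^\lambda$, the law of $f_\theta$ is $\mu_\lambda(dy)=(1+\lambda y)\mu_0(dy)$, whatever $\theta$ is.

*Step 1: the true backups differ.* For small $\ell$, the positive part in (3.1) is inactive. We claim that, for some $c_0>0$,

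$$
\mathcal B(P^\lambda;V_1)-\mathcal B(P^{-\lambda};V_1)\ge c_0\lambda\ell,\qquad0<\lambda\le1 . \tag{D.1}
$$

By translation and scaling, it suffices to compare $\mu_\lambda$ with $\mu_{-\lambda}$. Their variances agree, and their means differ by $2\lambda\int y^2d\mu_0$. This proves (D.1) for the nominal and closed-form backups.

For the exact backup, choose $s>0$ with $\frac54(1+\rho)\mu_0([-\frac14,-\frac14+s])\le\frac14$. Under $\mu_{-\lambda}$, the objective in (A.1) is at least $-\frac14+\frac s2$ at $\tau=-\frac14+s$. It is everywhere at most $\tau-\sqrt{1+\rho}\,(\tau-\frac14)_+$. So it has a maximizer $\tau$ in a compact subset of $(-\frac14,\infty)$ that does not depend on $\lambda$. On this set,

$$
\|(\tau-y)_+\|^2_{\mu_{-\lambda}}-\|(\tau-y)_+\|^2_{\mu_\lambda}=-2\lambda\int y\,(\tau-y)_+^2\,d\mu_0\ge c\lambda ,
$$

because the integral is continuous in $\tau$ and strictly negative by symmetry. The norms are bounded, so they also differ by a positive multiple of $\lambda$. Using the same $\tau$ for $\mu_\lambda$ proves (D.1).

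*Step 2: the abstract backups nearly agree.* For a cell $c$ of volume $v_c>0$, put $t_c=\int_cf_\theta$. Its masses under $P^{\pm\lambda}$ are $v_c\pm\lambda t_c$. The partition is independent of $\theta$, so

$$
\mathbb E_\theta t_c^2\le\sum_i\operatorname{vol}(c\cap J_i)^2/16\le\ell^dv_c/16 .
$$

The squared Hellinger distance between the two laws of the cell label is at most $2\lambda^2\sum_ct_c^2/v_c$. Its expectation is at most $\lambda^2N\ell^d/8$.

For any representatives, $V_1\circ\phi$ is a function of the label with values in an interval of length $\ell/2$. By (4.1),

$$
\mathbb E\sup_{\text{representatives}}\big|\mathcal B(P^\lambda;V_1\circ\phi)-\mathcal B(P^{-\lambda};V_1\circ\phi)\big|\le K\lambda\ell\sqrt{N\ell^d/8}.
$$

Choose $\ell\asymp N^{-1/d}$, with $1/\ell$ an integer, so that the right side is at most $c_0\lambda\ell/2$. Whenever the same $\phi$ serves both laws, the two backup errors then have expected sum at least $c_0\lambda\ell/2$.

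*Step 3: the models.* For (a), take $\lambda=1$ and the two models $P_z\equiv P^{1}$ and $P_z\equiv P^{-1}$. Each satisfies Assumption 1 with $p_z\equiv1$. The rule produces the same distribution of $\phi$ in both. So for some $\theta$, one model has expected error at least $\gamma c_0\ell/4$.

For (b), take $\lambda=\ell$ and the single model $P_{s,a}=P^{(2a_1-1)\ell}$. Its Lebesgue log-densities are $\frac43$-Lipschitz, and Assumption 1 holds. The actions with $a_1=0$ and $a_1=1$ share $\phi$. So for some $\theta$, the expected error is at least $\gamma c_0\ell^2/4$. □

*Proof of Theorem 5.* Let every $P_z$ be uniform. Tile $S$ with at least $2N$ cubes of side $\ell\asymp N^{-1/d}$, and pick one, $J$, uniformly. Set

$$
V_1(x)=M/2-\operatorname{dist}(x,\partial J)\,\mathbf 1_J(x).
$$

Run the rule on the constant function $M/2$. With probability at least $1/2$, its representatives miss the interior of $J$. On that event it behaves identically on $V_1$, and every abstract backup in the statement equals $M/2$. It remains to bound the true backups from above. Closed-form backups never exceed the exact ones (RPH, Proposition 2).

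(a) Mixing in an atom of mass $\rho\wedge1$ at the center of $J$ is feasible for both TV and $W_1$. The true backup is therefore at most $M/2-(\rho\wedge1)\ell/2$.

(b) Since $\operatorname{Lip}(V_1)=1$, the true backup is at most $[M/2-\rho]_+$.

(c) The concentric cube of side $\ell/2$ has mass $q=(\ell/2)^d$, and $V_1\le M/2-\ell/4$ on it. For large $N$, the $\chi^2$ adversary can raise its mass by $\sqrt{\rho q(1-q)}$. The true backup is at most $M/2-c\ell^{1+d/2}$.

Averaging over $J$ gives a fixed model with the stated expected error. □

*Proof of Proposition 2.* Let $w=2\varepsilon/5$, with $1/(7w)$ an integer, and tile $S$ with blocks of side $7w$. At the same location in each block, place three cubes of side $w/10$, centered at offsets $0$, $w$ and $3w$ along the first axis. Let every $P_z$ be uniform on their union, and let $V_1(x)=x_1$. The density is $70^d/3$, so Assumption 1 holds with $p_z\equiv1$.

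Cubes in different blocks are farther than $\varepsilon$ apart, as are the two outer cubes of a block. Every point of the middle cube is within $\varepsilon$ of all three cubes.

If the first sample of a block lands in the middle cube, it remains the block's only representative. Otherwise the block eventually stores one point in each outer cube, and the middle cube maps to the one near offset $0$. In both cases, the mean offset after rounding is within $w/20$ of $w$. The true mean offset is $4w/3$. Every block therefore errs in the same direction, by at least $w/4=\varepsilon/10$. □
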